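# How Many Input Dimensions Is an Information Bottleneck Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck principle suggests that a representation carrying few bits should need few labels. For unrestricted tasks, however, the number of labels is exponential in the number of bits. We prove that it is linear, with a universal constant, when the label is generated by a neural network from Gaussian latent variables. The map from latent variables to inputs is arbitrary, and so is the encoder. In the classical sample complexity of the task, the dimension is replaced by $I(X;Z\mid Y)$, and the learner competes with the best of all measurable decoders. The bound extends to learned encoders and is optimal up to a factor $\sqrt{\log n}$. It rests on a dimension-free geometric theorem: any distribution $\mu$ can be sampled exactly from the span of $K$ independent standard Gaussian vectors, with $\mathbb EK=O(1+\mathrm{KL}(\mu\|\gamma))$, where $\gamma$ is the standard Gaussian law.

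## 1. Introduction

An information bottleneck (Tishby et al., 1999) is a representation $Z$ of an input $X$ that predicts a label $Y$ while keeping $I(X;Z)$ small. Its appeal in deep learning rests on the belief that compression saves data. Shwartz-Ziv et al. (2019) conjectured that the generalization gap on $n$ examples is of order $\sqrt{2^{I(X;Z)}/n}$. Hafez-Kolahi et al. (2020) showed that an exponential dependence is unavoidable, and that no such bound holds for freely learned encoders.

Kawaguchi, Deng, Ji and Huang (2023) proposed a much stronger form. For an encoder $\phi^S$ trained on a sample $S$, the leading term of their bound is

$$G_3\sqrt{\frac{I(X;Z\mid Y)+I(\phi^S;S)+\cdots}{n}}. \tag{1}$$

Here the information enters linearly. However, $G_3$ is a constant only in the limit $n\to\infty$. It contains a sum of $\ell(g(z),y)\sqrt{\mathbb P(Z=z\mid Y=y)}$ over typical values $z$, where $g$ is the decoder and $\ell$ is the loss.

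Two examples show that the prefactor cannot be universal without further assumptions.

- **The task must have structure.** Let $X$ be standard Gaussian, let $Z$ be the signs of $B$ coordinates, and let $Y$ be a uniformly random Boolean function of $Z$. With $n\le2^{B-1}$, every learner has expected error at least $1/4$, although the training set can be fitted exactly. Here $G_3$ has order $2^{B/2}$.
- **The data must have structure.** Let $X$ be uniform on $2^B$ orthogonal vectors and let $Z=X$. Every labeling is a halfspace, so the same lower bound holds for linear tasks.

The following question therefore remains:

> *When is the number of labels needed to learn from a representation linear in its mutual information?*

Our **first contribution** is to show that the two kinds of structure together suffice, with no restriction on the encoder. Suppose that the data come from $d$ Gaussian latent variables, on which the label depends through a function in a class $\mathcal F$. Then a bottleneck with $I=I(X;Z\mid Y)$ acts as a reduction of $d$ to $O(I+1)$ (Theorems 1 and 2). For ReLU networks this gives a bound of the form (1) whose constant is universal. The table lists sufficient sample sizes for a fixed encoder, at constant accuracy and up to logarithms, for $I\ge1$.

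| Task class | Classical bound | With a bottleneck |
|---|---|---|
| Halfspaces | $d$ | $I$ |
| ReLU networks of depth $L$, first width $m_1$, and $W$ other parameters | $L(m_1d+W)$ | $L(m_1I+W)$ |
| Thresholds of degree-$k$ polynomials | $d^k$ | $I^k$ |
| ReLU networks of any width with Frobenius norm product $M$ | $LM^2d$ | $LM^2I$ |

Our **second contribution** is the geometric theorem behind this reduction (Theorem 3). Selecting a sample of $\mu$ from a list of independent Gaussian vectors can require a list of length exponential in $\mathrm{KL}(\mu\|\gamma)$. We show that linear length suffices if we may take a linear combination of the list.

Finally, Section 5 shows that the bound is tight up to $\sqrt{\log n}$.

## 2. Preliminaries

**Notation.** Information is measured in nats, and $C$ denotes universal constants. Let $\gamma=N(0,I_d)$. The data are triples $(\xi,X,Y)$, with latent vector $\xi\sim\gamma$, input $X$ and label $Y\in\{0,1\}$. Their joint law is otherwise arbitrary. For example, $X$ may equal $\xi$ or be produced from $\xi$ by any generative model. The sample is $S=((X_i,Y_i))_{i=1}^n$.

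An encoder $\phi$ outputs $Z=\phi(X,\omega)$, where $\omega$ is fresh noise. We write $I_\phi=I(X;Z\mid Y)$, computed for a new example with $\phi$ held fixed.

The loss $\ell:\mathbb R\times\{0,1\}\to[0,1]$ is $2$-Lipschitz in its first argument. For predictions in $[0,1]$, this covers the squared loss and the error probability $|\hat y-y|$. A decoder $g$ has risks

$$R_\phi(g)=\mathbb E\,\ell(g(Z),Y),\qquad \hat R_\phi(g)=\frac1n\sum_{i=1}^n\ell(g(Z_i),Y_i),$$

where $Z_i=\phi(X_i,\omega_i)$ and the $\omega_i$ are drawn after $\phi$ is chosen.

A *task class* $\mathcal F$ is a set of Borel functions $\mathbb R^d\to[0,1]$. Each $f\in\mathcal F$ *induces* the decoder

$$f_\phi(z)=\mathbb E[f(\xi)\mid Z=z].$$

This is the optimal decoder under squared loss when the label is generated by $f$. It depends on $\phi$ and on the law of $(\xi,X)$, but uses no labels. We study the uniform generalization gap

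$$\Delta_\phi=\sup_{f\in\mathcal F}\big|R_\phi(f_\phi)-\hat R_\phi(f_\phi)\big|.$$

**Presumption.** Let $v(r)$ be the largest pseudo-dimension of $\mathcal F$ restricted to a linear subspace of dimension at most $r$. In Section 3 we assume that, for some $m\ge1$ and $q\ge0$,

$$v(r)\le mr+q\qquad\text{for all }r\ge1. \tag{2}$$

Halfspaces have $m=q=1$. A ReLU network with $L$ layers, $U\ge3$ units and $N$ parameters has pseudo-dimension $O(NL\log U)$ (Bartlett et al., 2019). On an $r$-dimensional subspace, a first layer of width $m_1$ needs only $m_1r$ weights. Thus (2) holds with $m=O(m_1L\log U)$ and $q=O(WL\log U)$, where $W$ counts the remaining parameters. The magnitudes of the weights are unrestricted.

For measurability, $\mathcal F$ is countable (for example, the weights are rational), all spaces are standard Borel, and conditional laws are chosen jointly measurable in $(\phi,z)$.

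## 3. Main Results

For a sufficiently large universal constant $C$, put

$$\varepsilon_n(I)=C\sqrt{\frac{\big(m(I+1)+q\big)\ln(2n)}{n}}.$$

### 3.1 Encoder independent of the training data

We begin with the setting of a frozen, pretrained encoder.

**Theorem 1.** *Assume (2), and let $\phi$ be any fixed encoder. Then $\mathbb E\Delta_\phi\le\varepsilon_n(I_\phi)$. With probability at least $1-\delta$,*

$$\Delta_\phi\le\varepsilon_n(I_\phi)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

**Explanation of Theorem 1.** The bound does not involve the dimensions of $\xi$, $X$ or $Z$. The encoder enters only through its Shannon information, with no condition on smoothness, alphabet size or typical sets.

An induced decoder is an average of $f$ over a posterior on $\mathbb R^d$, and is usually not a small network. The result therefore does not follow from counting decoder parameters. Nor need the encoder be close to a low-rank projection: even one bit, such as whether $|\xi|^2>d$, can depend on all directions.

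### 3.2 Encoder learned from the training data

**Theorem 2 (Main Theorem).** *Assume (2). Let $\phi=\phi^S$ be produced from $S$ by any randomized algorithm, and write $I(X;Z\mid Y)=\mathbb EI_{\phi^S}$. Then*

$$\mathbb E\Delta_{\phi}\le Q:=C\sqrt{\frac{\big(m(I(X;Z\mid Y)+1)+q\big)\ln(2n)}{n}}+\sqrt{\frac{I(\phi^S;S)}{2n}}.$$

*Suppose further that $\mathbb E[Y\mid\xi,X]=\eta(\xi)$ and that $\ell$ is the squared loss. Let $\hat f$ minimize $\hat R_\phi(f_\phi)$ over $\mathcal F$ to within $1/n$. Then*

$$\mathbb E\Big[R_\phi(\hat f_\phi)-\inf_gR_\phi(g)\Big]\le2Q+\frac1n+\inf_{f\in\mathcal F}\|f-\eta\|_{L^2(\gamma)}^2, \tag{3}$$

*where $g$ ranges over all measurable decoders with values in $[0,1]$.*

**Remark 1.** The first bound also covers the gap of a trained network itself. Suppose that $X=\xi$ and that the network $f=g_l\circ\phi_l$ belongs to $\mathcal F$, with $\phi_l$ deterministic and of countable range. Then $f_{\phi_l}=g_l$ at every value of positive probability. If $I(\phi_l;S)<\infty$, absolute continuity shows that the training inputs almost surely produce such values. The expected absolute gap is therefore at most the minimum of $Q$ over all such layers $l$.

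**Explanation of Theorem 2.** The two information terms are those identified by Kawaguchi et al. (2023). Their coefficients are now explicit up to a universal constant. One nat in the representation costs as much as a constant number of input dimensions, while one nat in the encoder costs as much as a constant number of parameters.

By the first example in Section 1, no such bound on the *gap* can hold for all decoders. Inequality (3) shows that, when the task lies in $\mathcal F$, one can nevertheless *compete* with all decoders.

### 3.3 From information to dimension

**Theorem 3.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with $\mathrm{KL}(\mu\|\gamma)<\infty$. There is a coupling of $\xi\sim\mu$ with an i.i.d. sequence $G_1,G_2,\ldots\sim\gamma$ such that, almost surely,*

$$\xi=\sum_{i=1}^Ka_iG_i,\qquad\sum_{i=1}^Ka_i^2=1,$$

*for some coefficients $a_i$ and a random integer $K$ satisfying*

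$$\mathbb EK\le24000\,\big(\mathrm{KL}(\mu\|\gamma)+1\big).$$

**Explanation of Theorem 3.** Apply the theorem to each posterior of $\xi$ given $Z=z$, always with the same sequence $(G_i)$. This sequence is then independent of $Z$, yet $\xi$ lies in the span of its first $K$ vectors, with $\mathbb EK=O(I(\xi;Z)+1)$. One nested family of small subspaces serves all values of the representation.

The order is optimal. If $\mu=N(\theta e_1,I_d)$, the divergence is $\theta^2/2$. Since $\xi_1^2\le\sum_{i\le K}G_{i,1}^2$, the law of large numbers forces $\mathbb EK=\Omega(\theta^2)$ as $\theta\to\infty$. We have not optimized the constant.

## 4. Extensions

### 4.1 Polynomial networks of any width

A network with polynomial activations computes a polynomial whose degree does not depend on its width.

**Proposition 1.** *Let $k\ge2$, and let $\mathcal F$ consist of indicators $\mathbf 1\{p>0\}$ with $\deg p\le k$. Theorems 1 and 2 hold with*

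$$\varepsilon_n(I)=C_k\big((I+1)^k/n\big)^{1/(k+1)}$$

*as the first term of each bound, where $C_k$ depends only on $k$.*

### 4.2 Norm-bounded networks and non-Gaussian data

Norm-based bounds depend on the radius of the data. A bottleneck also reduces this radius, by a simpler argument that does not need Theorem 3. Here we allow any latent law $\nu$ such that

$$\mathbb E\,\xi\xi^\top\preceq I_d,\qquad W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)\ \text{ for all }\mu, \tag{4}$$

where $W_2$ is the Wasserstein distance. This holds for $\gamma$ (Talagrand, 1996) and for its centered $1$-Lipschitz images.

**Proposition 2.** *Assume (4). Let $\mathcal F$ consist of real-valued, bias-free ReLU networks of depth $L$ and arbitrary widths, with $\prod_l\|W_l\|_F\le M$. The bounds on $\Delta_\phi$ in Theorems 1 and 2 hold with first term*

$$\varepsilon_n(I)=C\big(1+M\sqrt{L(I+1)}\big)/\sqrt n.$$

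## 5. Tightness

**Theorem 4.** *Let $m\ge1$ be an integer, $B\ge\max\{1,2\ln m\}$, $n\ge mB$, $d\ge2n+1$ and $X=\xi$. In each case below there are a finite class $\mathcal F$ with $v(r)\le mr$ and a fixed encoder with $I(X;Z)\le B$ that have the following property. For every learner there is $f\in\mathcal F$ such that, when $\mathbb P(Y=1\mid X)=f(X)$, the expected excess squared loss over the best decoder is at least*

1. *$\frac1{2000}\sqrt{mB/n}$, if the learner observes $(Z_i,Y_i)_{i\le n}$;*
2. *$\frac1{2000}\,mB/n$, if it also observes the inputs $X_i$.*

For a fixed encoder, the learner in (3) is of the first kind. Since $I(X;Z\mid Y)\le I(X;Z)$, the term $\sqrt{mI/n}$ in Theorems 1 and 2 is optimal up to $\sqrt{\log n}$. Order $mI$ labels remain necessary for small constant excess loss even when the raw inputs are available.

## 6. Proof Sketch

Complete proofs are in the Appendix.

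### 6.1 Proof Sketch of Theorem 3

**Step 1.** Transport duality reduces the theorem to a hitting problem. Given a set $A$ of Gaussian measure $p$, we must reach $A$ using $O(1+\ln(1/p))$ vectors on average.

**Step 2.** After reaching a point $x$, we may look for $y$ such that $\rho x+\sqrt{1-\rho^2}\,y\in A$. This is a new hitting problem. We seek a point $x$ and a scale $\rho$ that increase the measure of the target.

**Step 3.** Suppose that the density of $A$ is flat at coarse scales. Then three vectors double the measure with constant probability, however fine the required scale. The reason is that averaging over a random two-dimensional sphere gains one derivative, which is what an energy estimate for the heat flow requires.

**Step 4.** Otherwise, a coarse scale increases the measure by some large factor $e^j$ on a set of measure nearly $e^{-j}$. We reach that set recursively. Hypercontractivity ensures that both subproblems are smaller than the original one.

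### 6.2 Proof Sketch of Theorems 1 and 2

**Step 1.** Couple the $n$ posteriors of $\xi$ to one Gaussian sequence. Jensen's inequality bounds the Rademacher complexity of the induced decoders by that of $\mathcal F$ on the coupled points.

**Step 2.** Group these points by the dimension of the subspace containing them, and apply (2) to each group.

**Step 3.** Pass to a learned encoder by a change of measure.

## 7. Related Works

The bounds of Shamir et al. (2010) and Vera et al. (2018) contain alphabet sizes. Hafez-Kolahi et al. (2020) remove these and obtain sample complexity exponential in $H/\epsilon$ for entropy $H$ and accuracy $\epsilon$, together with an exponential lower bound. Our question and the pair of information terms come from Kawaguchi et al. (2023). Sefidgaran et al. (2023) criticize the additional factors in these bounds and use a joint description length of the latent variables. Dubois et al. (2020) restrict the decoder and change the information measure. We keep Shannon information and place the restriction on the task.

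Gaussian bottlenecks for linear tasks were studied by Chechik et al. (2005) and, for several tasks, by Stiles and Wornell (2026). Labels that depend on Gaussian latent variables appear in the hidden manifold model of Goldt et al. (2020). Our change of measure for learned encoders is that of Xu and Raginsky (2017).

Theorem 3 is a linear-algebraic counterpart of channel simulation and strong functional representation (Harsha et al., 2010; Li and El Gamal, 2018). Those results select the $K$-th sample and bound $\mathbb E\ln K$. Passing from sets to couplings through duality is standard for transport inequalities (Bobkov and Götze, 1999).

The closest geometric work we know is that of Raz (1999) and Klartag and Regev (2011), who show that random subspaces preserve the measure of sufficiently large subsets of a sphere. We need only to meet the set, and obtain a dimension linear in $\ln(1/p)$. The use of the Radon transform's spectrum with hypercontractivity comes from Klartag and Regev. Density increments for related problems go back to Frankl and Rödl (1987). Ghazi et al. (2018) use Gaussian images of spheres to reduce the dimension of low-degree polynomials. The energy estimate in Lemma 2 is of the classical Caccioppoli type.

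## 8. Conclusion

For Gaussian latent variables, $I(X;Z\mid Y)$ takes the place of the dimension in the sample complexity of the task, whatever the encoder. For ReLU tasks this gives a linear dependence on information that is optimal up to a logarithm.

The results are statistical. Evaluating an induced decoder requires the law of $(\xi,X)$ and may be computationally expensive. In Theorem 2, the bottleneck reduces the cost of the first layer of the task network, while the other parameters are still counted. We do not know whether an analogue of Theorem 3 holds for general product distributions.

## Appendix: Proofs

### A.1 Overview and standard tools

Lemmas 1–3 solve the hitting problem and give Theorem 3. Lemma 4 turns that theorem into a bound on Rademacher complexity. We use the following facts.

**(F1) Ornstein–Uhlenbeck semigroup.** Let $T_th(x)=\int h(e^{-t}x+\sqrt{1-e^{-2t}}\,y)\,d\gamma(y)$. For bounded $h$ and $t>0$, the function $h_t=T_th$ is smooth in $(t,x)$ with bounded spatial derivatives, and $h_t\to h$ in $L^1(\gamma)$ as $t\to0$. For $u$ in the Sobolev space $H^1(\gamma)$,

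$$\int u\,\partial_th_t\,d\gamma=-\int\nabla u\cdot\nabla h_t\,d\gamma.$$

If $u=\sum_ku^{(k)}$ is the Hermite expansion by degree, then $\|u\|_2^2+\|\nabla u\|_2^2=\sum_k(k+1)\|u^{(k)}\|_2^2$. Hypercontractivity states that $\|T_th\|_2\le\|h\|_{1+e^{-2t}}$ (Nelson, 1973).

**(F2) Kantorovich duality** (Villani, 2009, Theorem 5.10). For probability measures $\mu,\pi$ on Polish spaces and a lower semicontinuous cost $c$ with values in $[0,\infty]$, the minimum expected cost over couplings is attained. It equals the supremum of $\int\alpha\,d\mu-\int\beta\,d\pi$ over bounded continuous functions with $\alpha(x)-\beta(y)\le c(x,y)$.

**(F3) Donsker–Varadhan inequality.** For bounded $H$, $\int H\,d\mu\le\mathrm{KL}(\mu\|\nu)+\ln\int e^H\,d\nu$.

**(F4) Rademacher sums.** Let $\sigma_i$ be independent uniform signs. A $[0,1]$-valued class of pseudo-dimension at most $v$, where $v\ge1$, satisfies $\mathbb E\sup_f|\sum_{i\le N}\sigma_if(x_i)|\le C\sqrt{vN}$ on any $N$ points. This is Dudley's integral with the covering bound of Haussler (1995).

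### A.2 Proofs of key lemmas

For i.i.d. $G_1,G_2,\ldots\sim\gamma$, define the increasing compact sets

$$\mathbb S_r=\Big\{\sum_{i\le r}a_iG_i:\ \sum_{i\le r}a_i^2=1\Big\}.$$

For closed $A\subseteq\mathbb R^d$, let $K_A=\min\{r\ge1:\mathbb S_r\cap A\ne\emptyset\}$. Put

$$\Lambda(b)=\sup\{\mathbb EK_A:\ A\text{ closed},\ \gamma(A)\ge e^{-b}\}.$$

Since $G_r\in\mathbb S_r$, we have $\Lambda(b)\le e^b$.

**Lemma 1 (concatenation).** *Let $A$ and $O$ be closed. Suppose that for each $x\in O$ there is $t>0$ with $T_t\mathbf 1_A(x)\ge e^{-b}$. Then $\mathbb EK_A\le\mathbb EK_O+\Lambda(b)$.*

*Proof.* Assume $\mathbb EK_O<\infty$, and fix values of $G_1,\dots,G_r$ for which $K_O=r$. Choose $x\in\mathbb S_r\cap O$ and a corresponding $t$. The closed set

$$A'=\{y:\ e^{-t}x+\sqrt{1-e^{-2t}}\,y\in A\}$$

has measure at least $e^{-b}$. Let $K'$ be its hitting time for the independent sequence $G_{r+1},G_{r+2},\ldots$, and let $y$ be a point hit. Then $e^{-t}x+\sqrt{1-e^{-2t}}\,y$ lies in $A\cap\mathbb S_{r+K'}$, because its squared coefficients sum to one. The conditional expectation of $K_A$ is therefore at most $r+\Lambda(b)$. Integrate this pointwise bound. ∎

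Let $\Psi:[0,\infty)\to[0,3]$ be defined by $\Psi(0)=0$ and $\Psi'(s)=\min\{1,(2-s/2)_+\}$. It is nondecreasing and satisfies

$$\Psi(s)\ge\min\{s,2\}\ge s-s^2/8,\qquad \Psi''=-\tfrac12\mathbf 1_{(2,4)}\ \text{ a.e.} \tag{5}$$

**Lemma 2 (three vectors).** *Let $h\ge0$ be bounded, let $h_t=T_th$, and let $0<\tau<6$. The closed set $O=\{x:\max_{\tau\le t\le6}h_t(x)\ge2\}$ satisfies*

$$324\,\mathbb P(\mathbb S_3\cap O\ne\emptyset)\ge\int\Psi(h_6)\,d\gamma-\int\Psi(h_\tau)\,d\gamma.$$

*Proof.* Let $G$ be the matrix with columns $G_1,G_2,G_3$, and let $\mathcal E=\{\mathbb S_3\cap O\ne\emptyset\}$. Let $a,a'$ be independent uniform points of the unit sphere in $\mathbb R^3$, independent of $G$.

*A cutoff function.* For $F\in L^2(\gamma)$, put $\mathsf RF(G)=\mathbb E_aF(Ga)$. Given $a$ and $a'$, the vectors $Ga$ and $Ga'$ are standard Gaussian with correlation $a\cdot a'$. This correlation is uniform on $[-1,1]$. Hence

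$$\mathbb E(\mathsf RF)^2=\sum_k\mathbb E(a\cdot a')^k\,\|F^{(k)}\|_2^2\le\sum_k\frac{\|F^{(k)}\|_2^2}{k+1}.$$

Define $u(x)=\mathbb P(\mathcal E\mid Ga=x)$. Then $0\le u\le1$, and $u=1$ almost everywhere on $O$. By Cauchy–Schwarz,

$$\Big(\int uF\,d\gamma\Big)^2=\big(\mathbb E[\mathbf 1_{\mathcal E}\,\mathsf RF]\big)^2\le\mathbb P(\mathcal E)\sum_k\frac{\|F^{(k)}\|_2^2}{k+1}.$$

Take $F=\sum_{k\le N}(k+1)u^{(k)}$ and let $N\to\infty$. This gives $u\in H^1(\gamma)$ and

$$\|u\|_2^2+\|\nabla u\|_2^2\le\mathbb P(\mathcal E). \tag{6}$$

*An energy estimate.* Put $\mathcal D(t)=\int u^2|\nabla h_t|^2(2+h_t)^{-3}\,d\gamma$. By (F1) and the inequality $2xy\le x^2+y^2$,

$$\frac d{dt}\int\frac{u^2}{2+h_t}\,d\gamma=\int\frac{2u\,\nabla u\cdot\nabla h_t}{(2+h_t)^2}\,d\gamma-2\mathcal D(t)\le\int\frac{|\nabla u|^2}{2+h_t}\,d\gamma-\mathcal D(t).$$

Integrating in time and using $h_t\ge0$ and (6), we obtain

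$$\int_\tau^6\mathcal D(t)\,dt\le\tfrac12\|u\|_2^2+3\|\nabla u\|_2^2\le3\,\mathbb P(\mathcal E).$$

For $t\in[\tau,6]$, on the set $\{2<h_t<4\}$ we have $u=1$ almost everywhere and $(2+h_t)^3\le216$. By (F1) and (5),

$$\frac d{dt}\int\Psi(h_t)\,d\gamma=\frac12\int_{\{2<h_t<4\}}|\nabla h_t|^2\,d\gamma\le108\,\mathcal D(t).$$

Integrate over $[\tau,6]$. ∎

**Lemma 3 (hitting).** *Let $C_0=12000$. Every closed set $A$ with $\gamma(A)>0$ satisfies*

$$\mathbb EK_A\le55+C_0\ln\frac1{\gamma(A)}.$$

*Proof.* If $\gamma(A)\ge e^{-4}$, then $\mathbb EK_A\le e^4<55$. Put $w(b)=b-\sqrt b$. It suffices to prove

$$\Lambda(b)\le C_0w(b)\qquad(b\ge3). \tag{7}$$

This holds on $[3,4]$, and we extend it by induction in steps of $\ln2$. Since $w$ is increasing, it suffices to consider a set with $\gamma(A)=e^{-b}$ and $b>4$, and to prove $\mathbb EK_A\le C_0w(b)$ assuming (7) on $[3,b-\ln2]$.

Let $h=e^b\mathbf 1_A$, so that $\int h_t\,d\gamma=1$ for all $t$. Set $F=h_1\mathbf 1\{h_1\le e^{900}\}$.

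**Case 1: $\int F\,d\gamma\ge1/2$.** With $\kappa=e^{-10}$, we have $\int F^{1+\kappa}\,d\gamma\le e^{900\kappa}$. Hypercontractivity gives $\|T_5F\|_2^2\le e^{1800\kappa}<1.1$. Since $h_6\ge T_5F$, (5) implies

$$\int\Psi(h_6)\,d\gamma\ge\frac12-\frac{1.1}8>0.36.$$

As $\tau\to0$,

$$\int\Psi(h_\tau)\,d\gamma\to\int\Psi(h)\,d\gamma\le3e^{-4}<0.06.$$

For small $\tau$, the set $O$ of Lemma 2 therefore meets $\mathbb S_3$ with probability at least $1/1296$. Trying successive independent triples of vectors gives $\mathbb EK_O\le3888$.

Each $x\in O$ has $T_t\mathbf 1_A(x)\ge2e^{-b}$ for some $t>0$. By Lemma 1,

$$\mathbb EK_A\le3888+C_0w(b-\ln2)\le C_0w(b),$$

because $w'\ge1/2$ on $[3,\infty)$ and $C_0(\ln2)/2>3888$.

**Case 2: $\int F\,d\gamma<1/2$.** Since $h_1\le e^b$, we have $b>900$. Hypercontractivity gives

$$\int h_1^2\,d\gamma\le\|h\|_{1+e^{-2}}^2=e^{2b/(e^2+1)}\le e^{b/4}.$$

Hence $\int_{\{h_1>e^{b/2}\}}h_1\,d\gamma\le e^{-b/4}<1/4$, and so

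$$\int_{\{e^{900}<h_1\le e^{b/2}\}}h_1\,d\gamma>\frac14>\sum_{j\ge900}j^{-2}.$$

Thus some integer $j$ with $900\le j\le b/2$ satisfies $\int_{\{e^j<h_1\le e^{j+1}\}}h_1\,d\gamma\ge j^{-2}$. The closed set $O=\{h_1\ge e^j\}$ then has measure at least $e^{-j'}$, where $j'=j+1+2\ln j$. On $O$ we have $T_1\mathbf 1_A\ge e^{-(b-j)}$.

For $j\ge900$ we have $1+2\ln j\le\sqrt j/2$. In particular, both $j'$ and $b-j$ lie in $[3,b-\ln2]$. Lemma 1 and the induction hypothesis give

$$\frac{\mathbb EK_A}{C_0}\le w(j')+w(b-j)\le b-\frac{\sqrt j}2-\sqrt{b-j}\le b-\sqrt b.$$

The last step uses $\sqrt b-\sqrt{b-j}=j/(\sqrt b+\sqrt{b-j})\le\sqrt j/2$, which holds because $j\le b/2$. ∎

### A.3 Completing the proof of Theorem 3

For $x\in\mathbb R^d$ and $\mathbf G=(G_i)_{i\ge1}$, let

$$c(x,\mathbf G)=\inf\{r\ge1:x\in\mathbb S_r\}.$$

Compactness of the unit sphere shows that each set $\{c\le r\}$ is closed, so $c$ is lower semicontinuous.

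Let $\alpha,\beta$ be bounded and continuous, with $\alpha(x)-\beta(\mathbf G)\le c(x,\mathbf G)$. Suppose that the closed set $A_s=\{\alpha\ge s\}$ has positive Gaussian measure. Evaluating the constraint at a point where $A_s$ is first hit gives $s-\beta(\mathbf G)\le K_{A_s}$. By Lemma 3,

$$s-\mathbb E\beta\le55+C_0\ln\frac1{\gamma(A_s)}.$$

Thus $H=(\alpha-\mathbb E\beta-55)/C_0$ satisfies $\gamma(H\ge t)\le e^{-t}$ for all $t\ge0$. It follows that $\int e^{H/2}\,d\gamma\le2$. By (F3),

$$\int\alpha\,d\mu-\mathbb E\beta\le55+2C_0\big(\mathrm{KL}(\mu\|\gamma)+\ln2\big)\le2C_0\big(\mathrm{KL}(\mu\|\gamma)+1\big).$$

By (F2), some coupling of $\xi\sim\mu$ and $\mathbf G$ has expected cost at most this quantity. Take $K=c(\xi,\mathbf G)$. ∎

### A.4 Completing the proofs of Theorems 1 and 2

For probability measures $\mu_1,\dots,\mu_n$ on $\mathbb R^d$, define

$$\mathfrak R=\frac1n\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\sum_i\sigma_i\int f\,d\mu_i\Big|,\qquad \bar b=1+\frac1n\sum_i\mathrm{KL}(\mu_i\|\gamma).$$

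**Lemma 4.** *Under (2), $\mathfrak R\le C\sqrt{(m\bar b+q)\ln(2n)/n}$.*

*Proof.* Assume $\bar b<\infty$. Draw one sequence $\mathbf G$. Given $\mathbf G$, draw each $\xi_i$ from its coupling in Theorem 3, independently of the signs. Then $\xi_i\sim\mu_i$, the point $\xi_i$ lies in $\mathrm{span}(G_1,\dots,G_{K_i})$, and $\sum_i\mathbb EK_i\le Cn\bar b$. By Jensen's inequality,

$$n\mathfrak R\le\mathbb E\sup_f\Big|\sum_i\sigma_if(\xi_i)\Big|.$$

For $j\ge0$, let $N_j$ be the number of indices with $2^{j-1}<K_i\le2^j$. The corresponding points lie in one subspace of dimension at most $2^j$. Condition on $\mathbf G$ and the points. Apply (F4) to each group with $j\le J$, and bound each remaining summand by one. For any bound $\bar v\ge\max\{v,1\}$ and any integer $J\ge0$, this gives

$$n\mathfrak R\le C\sum_{j=0}^J\sqrt{\bar v(2^j)\,\mathbb EN_j}+Cn\bar b\,2^{-J},\qquad\sum_j2^j\,\mathbb EN_j\le Cn\bar b. \tag{8}$$

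Take $\bar v(r)=mr+q$ and $J=\lceil\log_2n\rceil$. Cauchy–Schwarz and $\sum_jN_j=n$ yield

$$\mathfrak R\le C\sqrt{(J+1)(m\bar b+q)/n}+C\bar b/n.$$

If $\bar b\le n$, the second term is absorbed by the first. Otherwise the claim follows from $\mathfrak R\le1$. ∎

**Proof of Theorem 1.** Let $\mu_z$ be the law of $\xi$ given $Z=z$, so that $f_\phi(z)=\int f\,d\mu_z$. Since $(\xi,Y)\to X\to Z$ is a Markov chain,

$$\mathbb E\,\mathrm{KL}(\mu_Z\|\gamma)=I(\xi;Z)\le I(X;Z)=I_\phi+I(Y;Z)\le I_\phi+\ln2. \tag{9}$$

Apply symmetrization, subtract $\ell(0,Y_i)$ from each summand, and use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). This gives

$$\mathbb E\Delta_\phi\le\frac2{\sqrt n}+\frac8n\,\mathbb E\sup_f\Big|\sum_i\sigma_if_\phi(Z_i)\Big|. \tag{10}$$

Condition on $Z_1,\dots,Z_n$ and apply Lemma 4 to $\mu_{Z_1},\dots,\mu_{Z_n}$. Its bound is concave in $\bar b$, so (9) gives $\mathbb E\Delta_\phi\le\varepsilon_n(I_\phi)$.

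Changing one triple $(X_i,Y_i,\omega_i)$ changes $\Delta_\phi$ by at most $1/n$. McDiarmid's inequality gives the tail bound. ∎

**Proof of Theorem 2.** Let $\tilde S=(S,\omega_1,\dots,\omega_n)$. The noise is fresh, so $I(\phi^S;\tilde S)=I(\phi^S;S)$.

Let $e(\phi)$ be the mean of $\Delta_\phi$ on a sample independent of $\phi$. On such a sample, the bounded differences inequality gives

$$\mathbb E\exp\big(\lambda(\Delta_\phi-e(\phi))\big)\le\exp\big(\lambda^2/(8n)\big).$$

Apply (F3) to the joint law of $(\phi^S,\tilde S)$ and the product of its marginals. For every $\lambda>0$,

$$\mathbb E\Delta_{\phi^S}\le\mathbb Ee(\phi^S)+\frac{I(\phi^S;S)}\lambda+\frac\lambda{8n}.$$

Optimize over $\lambda$, and use Theorem 1 and the concavity of $\varepsilon_n$. This proves $\mathbb E\Delta_\phi\le Q$.

For (3), fix $\phi$. On a new example, $\mathbb E[Y\mid Z]=\mathbb E[\eta(\xi)\mid Z]=\eta_\phi(Z)$. Thus $\eta_\phi$ minimizes the squared risk, and Jensen's inequality gives

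$$R_\phi(f_\phi)-R_\phi(\eta_\phi)=\mathbb E\big(f_\phi(Z)-\eta_\phi(Z)\big)^2\le\|f-\eta\|_{L^2(\gamma)}^2.$$

Finally, $R_\phi(\hat f_\phi)\le\inf_fR_\phi(f_\phi)+2\Delta_\phi+1/n$. Take expectations. ∎

### A.5 Proof of Proposition 1

Polynomials of degree at most $k$ in $r$ variables form a vector space of dimension $\binom{r+k}k\le(2r)^k$, so $v(r)\le(2r)^k$. Use $\mathbb EN_j\le Cn\bar b\,2^{-j}$ in (8). The sum is geometric, and

$$\mathfrak R\le C_k\Big(\sqrt{2^{J(k-1)}\bar b/n}+\bar b\,2^{-J}\Big).$$

Choose $2^J$ within a factor two of $(n\bar b)^{1/(k+1)}$. Then $\mathfrak R\le C_k(\bar b^{\,k}/n)^{1/(k+1)}$. This is concave in $\bar b$, so the proofs in Section A.4 apply unchanged. ∎

### A.6 Proof of Proposition 2

Define $\bar b$ with $\nu$ in place of $\gamma$. Draw one point $\xi_0\sim\nu$, and couple each $\xi_i\sim\mu_i$ to it optimally for $W_2$. By (4), the differences $U_i=\xi_i-\xi_0$ satisfy $\sum_i(\mathbb E|U_i|^2+1)\le2n\bar b$.

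Let $\mathcal F'$ be the class of bias-free depth-$L$ ReLU networks on $\mathbb R^{d+1}$ with Frobenius norm product at most $M$. Put

$$\Xi=\sup_{f'\in\mathcal F'}\Big|\sum_i\sigma_if'(U_i,1)\Big|.$$

Theorem 1 of Golowich et al. (2018) gives $\mathbb E_\sigma\Xi\le CM\sqrt{L\sum_i(|U_i|^2+1)}$. The Kahane–Khintchine inequality gives $\mathbb E_\sigma\Xi^2\le C(\mathbb E_\sigma\Xi)^2$.

Let $f\in\mathcal F$ have first matrix $W_1\ne0$; otherwise $f=0$. Then $f(\xi_i)$ is the value at $(U_i,1)$ of the network whose first matrix is $[W_1,\ W_1\xi_0]$. By positive homogeneity,

$$\Big|\sum_i\sigma_if(\xi_i)\Big|\le\Big(1+\frac{|W_1\xi_0|^2}{\|W_1\|_F^2}\Big)^{1/2}\,\Xi.$$

For each fixed $f$, the first factor has second moment at most $2$, by (4). Average over the coupling using Cauchy–Schwarz, then take the supremum over $f$, and finally average over the signs. We obtain

$$n\mathfrak R\le\sqrt{2\,\mathbb E\Xi^2}\le CM\sqrt{Ln\bar b}.$$

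Conclude as in Section A.4, using (9) with $\nu$ in place of $\gamma$, and (10). ∎

### A.7 Proof of Theorem 4

**Construction.** Choose $t$ and $D$ as follows:

- in case 1, $t=\frac14\sqrt{mB/n}$ and $D=\lceil2nt/m\rceil$;
- in case 2, $t=mB/(8n)$ and $D=\lceil2n/m\rceil$.

In both cases $t\le1/4$, $D\le2n<d$ and $Dt\le B/2$.

Partition $\mathbb R$ into $m$ intervals of equal Gaussian measure, and let $J(x)$ be the index of the interval containing $x_d$. Let $\Phi$ be the standard normal distribution function. For $s\in\{\pm1\}^{m\times D}$, define

$$f_s(x)=\frac14+\frac12\Phi\Big(D^{-1/2}\sum_{k\le D}s_{J(x),k}\,x_k\Big).$$

On each of the $m$ slabs, $f_s$ is a fixed increasing function of a linear form. A pseudo-shattered subset of an $r$-dimensional subspace therefore has at most $r$ points in each slab. Hence $v(r)\le mr$.

The encoder outputs $Z=(J,V)$, where $J=J(X)$ and $V=\sqrt t\,(X_1,\dots,X_D)+\sqrt{1-t}\,\omega$. Here $X_1,\dots,X_D$ denote coordinates of $X$, and $\omega\sim N(0,I_D)$. Then

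$$I(X;Z)=\ln m-\frac D2\ln(1-t)\le\ln m+Dt\le B.$$

With $\lambda^2=t/(2-t)\le t$, the optimal decoder is

$$g_s(Z)=\frac14+\frac12\Phi\Big(\lambda D^{-1/2}\sum_ks_{J,k}V_k\Big).$$

**Reduction to testing.** We use Assouad's method. The functions $e_{jk}=\sqrt m\,\mathbf 1\{J=j\}V_k$ are orthonormal under the law of $Z$. Gaussian integration by parts gives

$$\langle g_s,e_{jk}\rangle=s_{jk}\,\theta,\qquad\theta=\sqrt{\frac t{16\pi mD}}.$$

For a learned decoder $\hat g$, let $\hat s_{jk}$ be the sign of $\langle\hat g,e_{jk}\rangle$. By Bessel's inequality, its excess risk satisfies

$$\|\hat g-g_s\|_2^2\ge\theta^2\,\#\{(j,k):\hat s_{jk}\ne s_{jk}\}.$$

Suppose that $s$ and $s'$ differ in one entry. Since $\Phi'\le(2\pi)^{-1/2}$,

$$\mathbb E(g_s-g_{s'})^2\le\frac t{2\pi mD},\qquad\mathbb E(f_s-f_{s'})^2\le\frac1{2\pi mD}.$$

The divergence between Bernoulli laws with means in $[1/4,3/4]$ is at most $16/3$ times the squared difference of the means. The law of $(X,Z)$ does not depend on $s$. The divergence between the laws of the $n$ observations is therefore at most $nt/(mD)$ in case 1 and $n/(mD)$ in case 2. Both are at most $1/2$.

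By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $s$, each $\hat s_{jk}$ is thus wrong with probability at least $1/4$. The average excess risk is at least

$$\frac{mD\,\theta^2}4=\frac t{64\pi}.$$

Substituting the two values of $t$ and using $512\pi<2000$ proves both claims. ∎
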